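# The worst-case convergence rate of proximal ℓ₀ dictionary learning is governed by the size of the dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning $m$ atoms in $\mathbb R^n$ from $p$ samples under an ℓ₀ penalty is a non-convex problem with $nm+mp$ unknowns. Bao, Ji, Quan and Shen proved that an alternating proximal method for it converges to a critical point at a rate $O(\ell^{-\alpha})$, where $\alpha>0$ is unspecified and depends on the instance. General effective Łojasiewicz inequalities give values of $\alpha$ that decay exponentially with $p$. We prove that the unmodified method achieves
$$\alpha\ge\big(2m\min\{p,2^m\}\big)^{-O(nm)}$$
for all data and all initializations. In particular, one positive exponent is valid for every sample size. We also construct matching slow instances. When $m\ge n$, $p\ge nm$ and $p$ is polynomial in $n$, the worst-case exponent is $n^{-\Theta(nm)}$.

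## 1. Introduction

Dictionary learning approximates the columns of a data matrix $Y\in\mathbb R^{n\times p}$ by sparse combinations of unit vectors $d_1,\dots,d_m$, called atoms. Bao, Ji, Quan and Shen [3] considered the model
$$\min_{D,C}\ \tfrac12\|Y-DC\|_F^2+\lambda\|C\|_0\quad\text{subject to}\quad\|d_k\|_2=1,\quad |c_{kj}|\le M. \tag{1}$$
Their method alternates a thresholded gradient step on the codes $C$ with normalized gradient steps on the atoms. They proved that the iterates $z^\ell=(D^\ell,C^\ell)$ converge to a critical point $\bar z$, and that $\|z^\ell-\bar z\|=O(\ell^{-\alpha})$ for some $\alpha>0$.

### 1.1. Motivation

The exponent in [3] is $\alpha=(1-\theta)/(2\theta-1)$, where $\theta\in(\frac12,1)$ is a Kurdyka–Łojasiewicz (KL) exponent of the objective at $\bar z$. The proof shows that $\theta$ exists but does not estimate it.

General estimates for polynomials make $\alpha$ exponentially small in the number of unknowns. Even after the support of $C$ is fixed, there are at least $p$ unknowns if every sample has a nonzero code. In applications the dictionary size is fixed and $p$ is by far the largest parameter. The existing theory therefore leaves open whether the exponent tends to zero as samples are added. It also does not say how slow the method can actually be.

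### 1.2. Main contributions

We answer both questions without changing the algorithm or restricting the data.

- Theorem 4.1 gives the exponent $(2m\min\{p,2^m\})^{-O(nm)}$. For a fixed dictionary size, this bound decays only polynomially in $p$, and it never falls below $2^{-O(nm^2)}$.
- Theorem 4.2 gives instances, for $p\ge nm$, on which an open set of initializations converges with exponent at most $n^{-\Omega(nm)}$.

For polynomially many samples the two bounds agree up to the constant in the exponent of $n$.

For the first result we replace the codes by Gaussian random codes from a family with only $nm+3$ parameters. For the second we embed in the dictionary a chain of $\Omega(nm)$ equations, each of order $n^{\Omega(1)}$.

## 2. Related work

The relevant results fall into three groups.

**Convergence of ℓ₀ dictionary learning.** The analysis in [3] and its extension [4] uses the framework of Bolte, Sabach and Teboulle [8]. The rate in [3] comes from the argument of Attouch and Bolte [2]. Ravishankar, Nadakuditi and Fessler [20] studied the accumulation points of an exact block method. Linear convergence is known near a planted dictionary under generative assumptions; see, for example, [18].

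**KL exponents of structured problems.** The exponent $1/2$ is known for several sparse models [17, 23], and Chen, Pan and Qi [9] give explicit exponents for piecewise linear-quadratic functions on a sphere. Josz and Ouyang [14] obtain the exponents $1/2$ and $3/4$ at global minimizers of least-squares matrix factorization. Elhishi, Roux and d'Aspremont [11] obtain the sharp exponent $1-1/(2L)$ for $L$ factors at zero loss. These factorization results involve no support constraints. Theorem 4.2 shows that (1) has no such dimension-free exponent.

**Effective Łojasiewicz inequalities.** D'Acunto and Kurdyka [10] proved $\theta\le1-1/(d(3d-3)^{N-1})$ for polynomials of degree $d$ in $N$ variables. Li, Mordukhovich and Pham [16] gave nonsmooth extensions. These are the closest bounds we know that need no assumption on the data, and they are exponential in $N$.

Our proofs borrow several ideas. Bounding an exponent through quantifier elimination follows [21, 6]. Trading many variables for a few multipliers is familiar for quadratic maps [5, 13]. Lemma A.3 is a version of the mean parametrization of exponential families [22]. Chains $t_{i+1}=t_i^q$ are the classical source of large exponents [15]. To fit such a chain into a dictionary, we use the graphs of Alon, Moitra and Sudakov [1] and a code with disjoint recovery sets of the kind studied in [12].

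## 3. Algorithm and descent estimates

### 3.1. Problem formulation

Unmarked norms are Euclidean or Frobenius norms. Let $\mathcal X$ be the set of $n\times m$ matrices with unit columns, and let $\mathcal C=[-M,M]^{m\times p}$. For $z=(D,C)$, put
$$Q(z)=\tfrac12\|Y-DC\|^2,\qquad F(z)=Q(z)+\lambda\|C\|_0,$$
with $F=+\infty$ outside $\mathcal X\times\mathcal C$. Here $\lambda,M>0$. A point is *critical* if the limiting subdifferential $\partial F$ contains $0$ there.

Call an entry of $C$ *free* if $0<|c_{kj}|<M$. Let $G_D$ be the matrix with columns $(I-d_kd_k^\top)\nabla_{d_k}Q$, and let $G_C$ be the gradient of $Q$ with respect to the free entries. We measure stationarity by
$$\Gamma(z)=\|G_D\|^2+\|G_C\|^2 .$$

### 3.2. Alternating proximal method

**Algorithm 1** ([3]). Choose $\rho>1$, $\mu_0>0$ and $z^0\in\mathcal X\times\mathcal C$. For $\ell=0,1,\dots$, perform two steps.

1. *Codes.* With $\lambda_\ell=\max\{\rho\|(D^\ell)^\top D^\ell\|,\mu_0\}$, take
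$$C^{\ell+1}\in\operatorname*{argmin}_{C\in\mathcal C}\ \lambda\|C\|_0+\frac{\lambda_\ell}{2}\big\|C-C^\ell+\lambda_\ell^{-1}\nabla_CQ(z^\ell)\big\|^2 .$$
2. *Atoms.* For $k=1,\dots,m$, put $\mu_{\ell,k}=\max\{\rho[C^{\ell+1}(C^{\ell+1})^\top]_{kk},\mu_0\}$. Let $d_k^{\ell+1}$ be a unit vector nearest to $d_k^\ell-\mu_{\ell,k}^{-1}\nabla_{d_k}Q$. The gradient is evaluated at $C^{\ell+1}$ and the most recent atoms.

If $M>\sqrt{2\lambda/\lambda_\ell}$, the first step is hard thresholding at level $\sqrt{2\lambda/\lambda_\ell}$, followed by clipping to $[-M,M]$. Ties may be broken arbitrarily.

Write $\delta_\ell=\|z^{\ell+1}-z^\ell\|$. The following estimates are standard [3, 8].

**Lemma 3.1.** *There are $\kappa_1,\kappa_2,\kappa_3>0$, independent of $z^0$, such that for all $\ell\ge0$:*

1. $F(z^\ell)-F(z^{\ell+1})\ge\kappa_1\delta_\ell^2$;
2. $\Gamma(z^{\ell+1})^{1/2}\le\operatorname{dist}(0,\partial F(z^{\ell+1}))\le\kappa_2\delta_\ell$;
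3. *every nonzero entry of $C^{\ell+1}$ has modulus at least $\kappa_3$.*

**Proof.** Each block uses a parameter $\mu\ge\max\{\rho L,\mu_0\}$, where $L$ is a Lipschitz constant of its partial gradient. Compare the minimizer of the block subproblem with the previous value of the block, and apply the descent lemma. This shows that $F$ decreases by at least $(\mu-L)/2$ times the squared step. Summing over blocks gives (1), with $\kappa_1=(1-1/\rho)\mu_0/2$.

The optimality conditions of the subproblems give an element of $\partial F(z^{\ell+1})$. Each of its blocks is a difference of two values of a partial gradient of $Q$, minus $\mu$ times the step in that block. The parameters $\mu$ are bounded and $\nabla Q$ is Lipschitz on the feasible set, so this element has norm $O(\delta_\ell)$. Moreover, every subgradient has tangential part $G_D$ in the atoms and equals $G_C$ on the free entries. This proves (2).

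A free entry $c$ of $C^{\ell+1}$ equals the corresponding entry of the gradient step. Comparing it with $0$ gives $\lambda\le\lambda_\ell c^2/2$. Since $\lambda_\ell\le\max\{\rho m,\mu_0\}$, (3) follows. ∎

## 4. Convergence rate of Algorithm 1

**Definition.** The *worst-case exponent* $\alpha^*(n,m,p)$ is the supremum of all $\alpha$ such that every run of Algorithm 1 with these dimensions, for all data and parameters, satisfies $\|z^\ell-\bar z\|=O(\ell^{-\alpha})$. Here $\bar z$ is the limit of the run, and the implied constant may depend on the instance and the run.

The analysis in [3] gives no quantitative bound on $\alpha^*$.

**Theorem 4.1 [Explicit rate for all data].** *There is an absolute constant $c_1$ with the following property. Every run of Algorithm 1 converges to a critical point $\bar z=(\bar D,\bar C)$, and*
$$\|z^\ell-\bar z\|=O(\ell^{-\alpha}),\qquad F(z^\ell)-F(\bar z)=O(\ell^{-1-2\alpha}),\qquad\alpha=(2mP)^{-c_1nm}.$$
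*Here $P=\min\{p,\,2^m,\,(m+1)^\tau\}$, and $\tau$ is the largest number of nonzero entries in a column of $\bar C$.*

**Proof.** See Appendix A.

**Remark.** The proof uses the algorithm only through Lemma 3.1, so the theorem holds for every method with those three properties. For limits with bounded sparsity $\tau$, it gives $\alpha=(2m)^{-O(nm)}$ for all $p$.

The next theorem shows that an exponent this small is unavoidable.

**Theorem 4.2 [Slow instances].** *There are absolute constants $c_2>0$ and $n_0$ with the following property. Let $m\ge n\ge n_0$, $p\ge nm$ and $M>\sqrt{2\lambda}$, and fix any $\rho>1$ and $\mu_0>0$. Then there are a matrix $Y$ and a nonempty, relatively open set of initial points in $\mathcal X\times\mathcal C$ from which Algorithm 1 converges to a local minimizer $\bar z$ with $\bar D\bar C=Y$, and*
$$\liminf_{\ell\to\infty}\ \ell^{\beta}\,\|z^\ell-\bar z\|>0,\qquad\beta=n^{-c_2nm}.$$

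**Proof.** See Appendix B.

**Corollary 4.3.** *For all $n$ and $m$,*
$$\inf_p\alpha^*(n,m,p)\ge4^{-c_1nm^2}.$$
*Moreover, fix $A\ge2$. If $m\ge n\ge n_0$ and $nm\le p\le n^A$, then*
$$\alpha^*(n,m,p)=n^{-\Theta(nm)},$$
*with implied constants depending only on $A$.*

**Proof.** The first claim follows from $2mP\le4^m$. For the second, use $2mP\le n^{2A}$ in Theorem 4.1, and apply Theorem 4.2. ∎

## 5. Summary

The convergence exponent of Algorithm 1 has a positive lower bound that depends only on the size of the dictionary. For $m\ge n$ and polynomial sample sizes $p\ge nm$, its worst-case value is $n^{-\Theta(nm)}$.

These results concern the exponent, and we do not bound the constant in front of the rate. For unrestricted $p$, a gap remains between $2^{-O(nm^2)}$ and $n^{-\Omega(nm)}$.

## Appendix A. Proof of Theorem 4.1

We use two published results.

- **Łojasiewicz inequality** [19]. Let $f$ be analytic on an analytic Riemannian manifold. Near any point $z_0$ there are $c>0$ and $\theta<1$ with $\|\operatorname{grad}f\|\ge c|f-f(z_0)|^\theta$.
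- **Quantifier elimination** [7, Theorem 14.16]. Suppose a subset of $\mathbb R^2$ is defined by a formula with $k$ existentially quantified variables and real polynomials of degree at most $d$, where $d\ge2$. Then it has a quantifier-free description by polynomials of degree $d^{O(k)}$.

A *pattern* consists of sets $S_1,\dots,S_p\subset\{1,\dots,m\}$ and a value in $\{0,\pm M\}$ for each entry $c_{kj}$ with $k\notin S_j$. Fix a pattern. Write the remaining entries as $x=(x_1,\dots,x_p)$, where $x_j$ ranges over all of $\mathbb R^{S_j}$. We regard $Q$, $G_D$, $G_C=\nabla_xQ$ and $\Gamma$ as polynomials in $(D,x)$.

**Proposition A.1.** *For given $n,m,P$ there is an integer $\Delta$, with $2\le\Delta\le(2mP)^{O(nm)}$, such that the following holds for every $Y$ and every pattern with at most $P$ distinct sets $S_j$. For all $v\in\mathbb R$ and $R>0$ there are $c,\varepsilon>0$ such that*
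$$\Gamma(D,x)\ge c\,(Q(D,x)-v)^{2-1/\Delta}$$
*whenever $D\in\mathcal X$, $\|x\|<R$ and $0<Q(D,x)-v<\varepsilon$.*

We prove this by replacing the set of pairs $(Q,\Gamma)$ with a planar set of low degree. Define
$$\Phi_D(x)=\big(Q,\ G_D,\ \|G_C\|^2,\ \|x\|^2\big)\in\mathbb R^{nm+3}.$$
Let $D_S$ denote the submatrix of $D$ with columns in $S$. Then
$$\nabla_{d_k}Q=\sum_j(Dc_j-y_j)c_{kj},\qquad\nabla_{x_j}Q=D_{S_j}^\top(Dc_j-y_j).$$
Thus each component of $\Phi_D$ is a sum over $j$ of polynomials of degree at most two in $x_j$. The quadratic part of the $j$th term depends on $j$ only through $S_j$. For $\eta\in\mathbb R^{nm+3}$ we can therefore write
$$\langle\eta,\Phi_D(x)\rangle=\tfrac12x^\top Ax-b^\top x+\text{const}.$$
The symmetric matrix $A=A(D,\eta)$ is block diagonal. It has at most $P$ distinct blocks, each of size at most $m$. The entries of $A$ and $b$ are polynomials of degree at most $5$ in $(D,\eta)$.

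When $A\succ0$, let $X$ be the Gaussian vector with mean $A^{-1}b$ and covariance $A^{-1}$. Its density is proportional to $\exp(-\langle\eta,\Phi_D(x)\rangle)$. If all $S_j$ are empty, $X$ is the single point of $\mathbb R^0$. Put
$$\Psi(D,\eta)=(\Psi_1,\Psi_2,\Psi_3,\Psi_4)=\mathbb E\,\Phi_D(X),\qquad\Psi_2\in\mathbb R^{n\times m},$$
and
$$E=\big\{(\Psi_1,\ \|\Psi_2\|^2+\Psi_3):\ D\in\mathcal X,\ A(D,\eta)\succ0,\ \Psi_4<R^2\big\}\subset\mathbb R^2 .$$

**Lemma A.2.** *The set $E$ has a quantifier-free description by polynomials of degree at most $\Delta=(2mP)^{O(nm)}$.*

**Proof.** Let $\pi$ be the product of the determinants of the distinct blocks of $A$. Then $\pi$ and the entries of $\pi A^{-1}$ are polynomials of degree at most $5mP$. We have
$$\mathbb EX=A^{-1}b,\qquad\mathbb EXX^\top=A^{-1}+A^{-1}bb^\top A^{-1}.$$
Hence $\pi^2\Psi$ is polynomial of degree $O(mP)$. Summing over the samples does not raise this degree.

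The condition $A\succ0$ says that the leading principal minors of the blocks are positive, and it implies $\pi>0$. After clearing denominators, $E$ is defined by a formula of degree $O(mP)$ in which only the $2nm+3$ variables $(D,\eta)$ are quantified. Quantifier elimination gives the claim. ∎

**Lemma A.3.** *If $D\in\mathcal X$ and $\|x^0\|<R$, then $(Q(D,x^0),\Gamma(D,x^0))$ lies in the closure of $E$.*

**Proof.** Let
$$h(\eta)=\log\int\exp\big(-\langle\eta,\Phi_D(x)-\Phi_D(x^0)\rangle\big)\,dx .$$
This function is lower semicontinuous by Fatou's lemma. It is finite exactly on the open set where $A\succ0$. That set is nonempty, because $\|x\|^2$ is a component of $\Phi_D$. On it, $h$ is smooth and
$$\nabla h(\eta)=\Phi_D(x^0)-\Psi(D,\eta).$$

Fix $\varepsilon>0$. Restrict the integral to a ball on which $\|\Phi_D(x)-\Phi_D(x^0)\|\le\varepsilon/2$. This gives $h(\eta)\ge-\varepsilon\|\eta\|/2-\text{const}$. Hence $h(\eta)+\varepsilon\|\eta\|$ is coercive and attains a finite minimum. At a minimizer, $A\succ0$ and $\|\nabla h\|\le\varepsilon$.

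Thus $\Phi_D(x^0)$ is a limit of values of $\Psi(D,\cdot)$. These values eventually satisfy $\Psi_4<R^2$, which proves the lemma. ∎

**Lemma A.4.** *For every $v$ there are $c,\varepsilon>0$ and $\theta<1$ such that $s\ge cu^{2\theta}$ whenever $(v+u,s)\in E$ and $0<u<\varepsilon$.*

**Proof.** Introduce matrices $V_j\in\mathbb R^{S_j\times S_j}$ and the analytic function
$$\widetilde Q(D,x,V)=Q(D,x)+\tfrac12\sum_j\|D_{S_j}V_j\|^2,\qquad D\in\mathcal X .$$
Take a point of $E$, given by $D$ and a Gaussian vector $X$. Let $x=\mathbb EX$, and choose $V_j$ with $V_jV_j^\top=\operatorname{Cov}X_j$.

With the law of $X$ held fixed, $\mathbb E\,Q(D',X)=\widetilde Q(D',x,V)$ for every $D'$. So $\Psi_1=\widetilde Q$. Differentiating in $D'$ shows that $\Psi_2$ is the $D$-component of $\operatorname{grad}\widetilde Q$. Next,
$$\nabla_{x_j}Q(D,X)=\nabla_{x_j}Q(D,x)+D_{S_j}^\top D_{S_j}(X_j-x_j),$$
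which gives
$$\Psi_3=\|\nabla_x\widetilde Q\|^2+\sum_j\|D_{S_j}^\top D_{S_j}V_j\|^2=\|\nabla_x\widetilde Q\|^2+\|\nabla_V\widetilde Q\|^2 .$$
Finally, $\Psi_4=\|x\|^2+\|V\|^2$.

Every point of $E$ is therefore a value of $(\widetilde Q,\|\operatorname{grad}\widetilde Q\|^2)$ on the compact set where $D\in\mathcal X$ and $\|x\|^2+\|V\|^2\le R^2$. Cover the part of this set where $\widetilde Q=v$ by finitely many open sets on which the Łojasiewicz inequality holds. For small $\varepsilon$, they also cover the part where $|\widetilde Q-v|<\varepsilon$. Take the largest of their exponents. ∎

**Proof of Proposition A.1.** The set of $u>0$ for which $E$ contains a point $(v+u,s)$ is semi-algebraic. It therefore either misses or contains an interval $(0,\varepsilon)$. In the first case the assertion is vacuous, by Lemma A.3.

In the second case, put $\psi(u)=\inf\{s:(v+u,s)\in E\}$. This function is semi-algebraic, and it is positive for small $u$ by Lemma A.4. Its Puiseux expansion gives $\psi(u)=c\,u^\zeta(1+o(1))$ with $c>0$. Lemma A.4 also shows that $\zeta<2$.

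The point $(v+u,\psi(u))$ lies on the boundary of $E$. Hence one of the nonzero polynomials from Lemma A.2 vanishes there. By semi-algebraicity, the same polynomial works for all small $u$. Expand it in monomials $u^is^j$ and substitute $s=\psi(u)$. The lowest order in $u$ must be attained by two different monomials, so
$$i+\zeta j=i'+\zeta j'\quad\text{with}\quad1\le|j-j'|\le\Delta .$$
Thus $\zeta$ is a fraction with denominator at most $\Delta$. Since $\zeta<2$, it follows that $\zeta\le2-1/\Delta$.

Consequently $s\ge c'u^{2-1/\Delta}$ for all $(v+u,s)\in E$ with $u>0$ small. This inequality passes to the closure of $E$, and Lemma A.3 finishes the proof. ∎

**Proof of Theorem 4.1.** By Lemma 3.1(1), $\delta_\ell\to0$. By Lemma 3.1(3), the support of $C^\ell$ is then eventually constant. From that point on, $Q(z^\ell)$ decreases to a limit $v$. Put $e_\ell=Q(z^\ell)-v$.

Let $\tau$ be the largest column size of the final support. The free entries of each later iterate define one of finitely many patterns, and each has at most $P=\min\{p,2^m,(m+1)^\tau\}$ distinct sets $S_j$.

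If $e_\ell=0$ for one of these iterates, the sequence is constant afterwards and the rates are trivial. Otherwise, apply Proposition A.1 with $R>M\sqrt{mp}$. Together with Lemma 3.1 it gives, for large $\ell$,
$$e_\ell-e_{\ell+1}\ge\kappa_1\delta_\ell^2\ge c\,e_{\ell+1}^{1+\omega},\qquad\omega=1-1/\Delta .$$
We conclude by the usual argument (cf. [2]). If $e_{\ell+1}\ge e_\ell/2$, then
$$e_{\ell+1}^{-\omega}-e_\ell^{-\omega}\ge\omega e_\ell^{-1-\omega}(e_\ell-e_{\ell+1})\ge\omega c/4 .$$
If $e_{\ell+1}<e_\ell/2$ and $e_\ell\le1$, the same difference is at least $2^\omega-1$. Hence $e_\ell=O(\ell^{-1/\omega})=O(\ell^{-1-1/\Delta})$. By the Cauchy–Schwarz inequality,
$$\sum_{\ell\le i<2\ell}\delta_i\le(\ell e_\ell/\kappa_1)^{1/2}=O(\ell^{-1/(2\Delta)}).$$
Summing over dyadic ranges shows that $z^\ell$ converges to some $\bar z$, with error $O(\ell^{-1/(2\Delta)})$.

By Lemma 3.1(3), $\bar C$ has the final support. So $F(z^\ell)-F(\bar z)=e_\ell$ for large $\ell$, and Lemma 3.1(2) gives $0\in\partial F(\bar z)$. It remains to choose $c_1$ so that $2\Delta\le(2mP)^{c_1nm}$. ∎

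## Appendix B. Proof of Theorem 4.2

We first construct an exact factorization near which $Q$ is extremely flat in one direction.

**Proposition B.1.** *Under the hypotheses of Theorem 4.2, there is a feasible point $\bar z=(\bar D,\bar C)$ whose nonzero code entries lie in $(\sqrt{2\lambda},M)$ and which has the following property. Let $Y=\bar D\bar C$. Let $\mathcal M$ be the manifold whose variables are the atoms used by $\bar C$ and the code entries in its support. Then, in suitable analytic coordinates $(t,w)$ on $\mathcal M$ centered at $\bar z$, with $t\in\mathbb R$,*
$$Q=t^{2\nu}+\|w\|^2$$
*for an integer $\nu\ge\max\{2,n^{c_2nm}\}$.*

A matching in a graph is *induced* if no other edge joins two of its vertices. We use the following case of [1, Theorem 2.6].

**Theorem B.2** ([1]). *There is an integer $b\ge2$ such that, for every sufficiently large power $N$ of $b$, some graph on $N$ vertices has at least $N^2/3$ edges, and these can be partitioned into at most $N^{5/4}$ induced matchings.*

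**Proof of Proposition B.1.** Steps 1 and 2 place a system of equations on the entries of an array $U$. Steps 3 to 5 impose that system through training samples.

*Step 1: the array.* Choose a prime $q\in[n^{1/9}/2,\,n^{1/9}]$, and put $r=2q^2$ and $g=\lfloor m/n\rfloor$. Let $N$ be the largest power of $b$ with $Nr\le n/10$. For large $n$ we have $r\le\sqrt N$.

Cut the matchings of Theorem B.2 into induced matchings with exactly $r$ edges. This discards at most $rN^{5/4}\le N^{7/4}$ edges, so at least $N^2/4$ remain.

Let $H=\mathbb Z_r\cup\{*\}$ be a set of colours, with the convention $*+a=*$. The array $U$ has the following rows and columns.

- *Main rows* $(i,a)$ and *main columns* $(j,a,f)$, where $1\le i,j\le N$, $a\in\mathbb Z_r$ and $1\le f\le g$. Their colour is $a$.
- $Nr$ *relay rows* and $gNr$ *relay columns*, all of colour $*$.
- One *register column* of each colour in $H$.
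- $3q^2r^2(r+2)=O(n^{8/9})$ *control rows*.

Thus $U$ has $n_1\le n/5+o(n)$ rows and $m_1\le m/5+r+1$ columns. For large $n$ we have $n_1+1\le n$ and $n_1+1+m_1\le m$.

Write each matching as $\{i_hj_h:h\in\mathbb Z_r\}$. For each matching, each *shift* $\sigma=(\sigma_1,\sigma_2)\in\mathbb Z_r^2$ and each $f$, form the *cell* consisting of the entries
$$\big((i_h,\,h+\sigma_1),\ (j_h,\,h+\sigma_2,\,f)\big),\qquad h\in\mathbb Z_r .$$
We call $h$ the *position* of the entry. An entry determines its edge, and hence its matching, position and shift. So the cells are disjoint. Because the matchings are induced, the cells have the following property.

> (†) In the $r\times r$ submatrix spanned by a cell, no off-diagonal entry belongs to any cell.

Let $2K$ be the total number of entries in cells. Then $gr^2N^2/8\le K\le gr^2N^2/4$. Since $Nr>n/(10b)$, we have $K=\Omega(nm)$.

Choose distinct entries $t_1,\dots,t_{K+1}$ in the block formed by the relay rows and relay columns. The *variables* are the cell entries and $t_1,\dots,t_K$, so there are $3K$ of them. All other entries are called *pinned*. The entry $t_{K+1}$ will be pinned to $0$.

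*Step 2: the equations.* Identify the $r=2q^2$ positions with the $q^2$ points and the $q^2$ non-vertical lines of the plane $\mathbb F_q^2$. Number the point entries of all cells as $x_1,\dots,x_K$. Within a cell, write $s_\Lambda$ for the entry at the line $\Lambda$.

For $1\le j\le q$, let $\Lambda$ be the line of slope $j$ through the point of $x_i$, in the cell of $x_i$. Define
$$L_{ij}=s_\Lambda-\sum_{x\in\Lambda\setminus\{x_i\}}x .$$
Two lines through a point meet nowhere else. Hence $L_{i1},\dots,L_{iq}$ involve pairwise disjoint sets of variables.

By partial fractions, there are real numbers $\varphi_j$ with
$$\sum_{j=1}^q\frac{\varphi_j\,t}{1-jt}=\frac{t^q}{\prod_{j=1}^q(1-jt)}=:\phi(t).$$
Consider the $3K$ functions
$$s_\Lambda-\sum_{x\in\Lambda}x,\qquad x_i-t_i,\qquad t_{i+1}-\sum_{j=1}^q\frac{\varphi_jL_{ij}}{1-jL_{ij}}, \tag{2}$$
where $\Lambda$ ranges over the lines of all cells, $1\le i\le K$ and $t_{K+1}=0$.

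Each function involves one cell and one relay entry. To functions of the first family we attach $t_1$, although it does not occur in them. Write $X_h$ for the cell entry at position $h$, and $X_*$ for the relay entry. Each function then has the form
$$\sum_j\frac{a_jL_j(X)}{1-\chi_jL_j(X)}, \tag{3}$$
where $a_j,\chi_j$ are constants and the $L_j$ are linear forms in pairwise disjoint sets of variables. As functions of $X\in\mathbb R^H$, only $3q^2$ expressions occur. We call them *types*.

*Step 3: the base array $\bar U$.* In a main or relay row, put $-1$ in the register column of the same colour and $0$ elsewhere. In particular, every variable has base value $0$.

To the type (3) associate the following $r+2$ linear forms in $(\xi,\omega)\in\mathbb R^H\times\mathbb R^H$:
$$\begin{cases}\xi_h-\chi_jL_j(\omega)&\text{if $X_h$ occurs in $L_j$,}\\ \xi_h&\text{if $X_h$ occurs in no $L_j$,}\end{cases}\qquad(h\in H) \tag{4}$$
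and
$$\sum_ja_jL_j(\omega). \tag{5}$$
For each type and each shift $\sigma$, assign one control row to each of these forms. In that row, write the coefficient of $\xi_h$ in all main or relay columns of colour $h+\sigma_2$. Write the coefficient of $\omega_h$ in the register column of colour $h+\sigma_1$. This defines $\bar U$.

*Step 4: the dictionary and the data.* Index the coordinates of $\mathbb R^n$ by $0$, by the rows $1,\dots,n_1$ of $U$, and by spare indices. For each column $a$ of $U$, put $\bar u_a=(1,\varepsilon\bar U_a,0)$. Fix $\gamma\in(\sqrt{2\lambda},M)$, and take $\varepsilon>0$ so small that $\gamma\|\bar u_a\|<M$ for all $a$.

The dictionary $\bar D$ consists of the *basis atoms* $e_0,\dots,e_{n_1}$, the *array atoms* $\bar u_a/\|\bar u_a\|$, and arbitrary unused atoms.

A set $J$ of columns of $U$ and a set $I\subset\{0,\dots,n_1\}$ define the sample
$$y=\gamma\Big(\sum_{a\in J}\bar u_a+\sum_{i\in\{0,\dots,n_1\}\setminus I}e_i\Big).$$
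Its code has the corresponding entries $\gamma\|\bar u_a\|$ and $\gamma$, which lie in $(\sqrt{2\lambda},M)$. We use three families of samples.

- **(a)** For each $i\in\{0,\dots,n_1\}$, take $J=\emptyset$ and let $I$ omit only $i$.
- **(b)** For each pinned entry $(i,a)$, take $J=\{a\}$ and $I=\{0,i\}$.
- **(c)** For each function in (2), let $J$ consist of the columns of its $r+1$ entries $X_h$ and all register columns. Let $I$ consist of the rows of these entries and the $r+2$ control rows assigned to its type and to the shift of its cell.

There are $n_1+1+n_1m_1\le nm\le p$ samples in total. All remaining samples and their codes are zero.

*Step 5: elimination.* Near $\bar z$, write the array atoms as $u_a/\|u_a\|$ with $u_a=(1,\varepsilon U_a,v_a)$. Write the code entries as $\gamma\|u_a\|\tilde c$ on array atoms and as $\gamma\tilde c$ on basis atoms. Together with charts for the basis atoms, the quantities $U$, $v$ and $\tilde c$ are analytic coordinates on $\mathcal M$. Every $\tilde c$ has base value $1$.

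Let $\mathcal I$ be the ideal of analytic germs at $\bar z$ generated by the entries of $DC-Y$. We repeatedly apply one operation. If some generators can be solved for some coordinates by the implicit function theorem, we take those generators as new coordinates in their place. We then set them to zero in all other generators. This does not change $\mathcal I$.

The samples (a) fix the basis atoms at $e_i$ and their own coefficients $\tilde c$ at $1$. In every other nonzero sample, a row $i\in\{0,\dots,n_1\}\setminus I$ is solved for the coefficient of $e_i$, which occurs in no other generator.

The samples (b) next fix their remaining coefficient at $1$ and the pinned entries at their base values. They also give $v_a=0$ for all $a$, because every column contains a pinned entry.

Now consider a sample (c) with shift $\sigma$. Write $1+\xi_h$ for the coefficient $\tilde c$ of the column containing $X_h$. Write $1+\omega_h$ for that of the register of colour $h+\sigma_1$. We omit the common factor $\gamma\varepsilon$ from the generators.

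By (†), and because the main–relay blocks are pinned to zero, the row containing $X_h$ gives the generator
$$X_h(1+\xi_h)-\omega_h . \tag{6}$$
The control rows give exactly (4) and (5). At $X=0$, the Jacobian of (4) and (6) with respect to $(\xi,\omega)$ is invertible, so we solve these generators for $(\xi,\omega)$. The solution satisfies
$$L_j(\omega)=L_j(X)\big(1+\chi_jL_j(\omega)\big),\qquad\text{so}\qquad L_j(\omega)=\frac{L_j(X)}{1-\chi_jL_j(X)} .$$
Thus (5) becomes (3).

Only the $3K$ variables and the generators (2) remain. Solve the first family for the $s_\Lambda$, which turns every $L_{ij}$ into $x_i$. Solve the second family for the $x_i$. For $i<K$, the third family gives $t_{i+1}=\phi(t_i)$. Up to sign, the last generator is the $K$-fold iterate of $\phi$ evaluated at $t_1$. This is a unit times $t_1^\nu$, where
$$\nu=q^K\ge n^{c_2nm}.$$

We have found coordinates $(t,w)$, with $t=t_1$, in which $\mathcal I=(t^\nu,w)$. Two finite generating sets of one ideal have comparable sums of squares near the base point. Hence $Q\asymp t^{2\nu}+\|w\|^2$.

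In particular, the Hessian of $Q$ in $w$ is positive definite. The analytic Morse lemma with parameter $t$ changes $w$ so that $Q=Q_0(t)+\|w\|^2$. Here $Q_0(t)$ is the local minimum over $w$, so $Q_0(t)\asymp t^{2\nu}$. Replacing $t$ by $t\,(Q_0(t)/t^{2\nu})^{1/(2\nu)}$ gives the stated form. ∎

**Proof of Theorem 4.2.** Take $\bar z$ and $Y$ from Proposition B.1.

*The iteration near $\bar z$.* We have $1<\lambda_\ell\le\max\{\rho m,\mu_0\}$. So the threshold is below $\sqrt{2\lambda}$ and bounded away from zero. Also $\nabla Q(\bar z)=0$. On a neighborhood of $\bar z$ in $\mathcal X\times\mathcal C$, the code step therefore returns exactly the support of $\bar C$, without clipping.

The atom steps normalize nonzero vectors and leave the unused atoms unchanged. Thus one iteration is a continuous map $T$ on this neighborhood. It fixes $\bar z$ and, apart from the unused atoms, takes values in $\mathcal M$. The estimates below are uniform for unused atoms near their base positions.

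*One step.* Let $(t,w)\in\mathcal M$ be close to the origin, let $(t_+,w_+)$ be its image, and let $\delta$ be the distance between them in these coordinates. The chart is bi-Lipschitz and the support does not change. Lemma 3.1 therefore gives
$$Q-Q_+\ge a\delta^2,\qquad\|w_+\|=O(\delta),$$
for some $a>0$. The function $Q=t^{2\nu}+\|w\|^2$ is convex in these coordinates, so $Q-Q_+\le\|\nabla Q(t,w)\|\,\delta$. Hence
$$\delta=O\big(|t|^{2\nu-1}+\|w\|\big). \tag{7}$$
Convexity of $t^{2\nu}$ also gives
$$t^{2\nu}-t_+^{2\nu}\le2\nu|t|^{2\nu-1}\delta\le\tfrac a2\delta^2+a_1t^{4\nu-2}$$
for some $a_1>0$. Subtract this from $Q-Q_+\ge a\delta^2$ and use $\|w_+\|=O(\delta)$. For some $a_2>0$ we obtain
$$(1+a_2)\|w_+\|^2\le\|w\|^2+a_1t^{4\nu-2}. \tag{8}$$

*An invariant region.* Choose $B>0$ with $a_1\le a_2B^2/2$, and put
$$W=\{(t,w):\ t>0,\ \|w\|<Bt^{2\nu-1},\ Q<\eta\}.$$
On $W$, (7) gives
$$t_+=t\,\big(1+O(t^{2\nu-2})\big). \tag{9}$$
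So $t_+/t\to1$ uniformly on $W$ as $\eta\to0$. For small $\eta$ we have $t_+>0$, and (8) gives
$$\|w_+\|^2<\frac{1+a_2/2}{1+a_2}\,B^2t^{4\nu-2}\le B^2t_+^{4\nu-2}.$$
Since also $Q_+\le Q$, the map $T$ sends $W$ into itself. By continuity, $T^{-1}(W)$ is a nonempty, relatively open subset of $\mathcal X\times\mathcal C$.

*The rate.* A run started in $T^{-1}(W)$ stays in $W$ from the first iteration on. By Lemma 3.1 its gradient on $\mathcal M$ tends to zero, so $(t_\ell,w_\ell)\to0$. Its limit therefore agrees with $\bar z$, except possibly in the unused atoms. This limit is a local minimizer of $F$, since $Q$ vanishes there and nearby codes cannot have smaller support.

By (9),
$$t_{\ell+1}^{-(2\nu-2)}\le t_\ell^{-(2\nu-2)}+O(1).$$
Hence $t_\ell\ge c\,\ell^{-1/(2\nu-2)}$ for some $c>0$. The distance from $z^\ell$ to its limit is at least a constant multiple of $t_\ell$. Since $1/(2\nu-2)\le1/\nu\le n^{-c_2nm}$, the theorem follows. ∎
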